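# Multiclass Decoding and the Limits of Log-linear Guardedness

Claude

*Autonomous unpublished manuscript*

## Abstract

If no linear classifier predicts a balanced binary concept with advantage $\varepsilon$, then every binary linear downstream classifier has independence gap at most $4\varepsilon$. Multiclass log-linear classifiers come with no such guarantee. We determine the best guarantee available to *any* rule, possibly randomized, that turns $K$ logits into a label and agrees with the argmax, with high probability, on logits in the unit ball with a fixed margin. For logits of norm at most $R\in[1,\infty]$, the optimal worst-case gap is

$$\Theta\Big(\varepsilon\cdot\min\big\{\sqrt K,\ \log(1/\varepsilon),\ R^2\big\}\Big).$$

The lower bound holds for every architecture, and it shows that the binary guarantee has no extension with a constant independent of $K$. The upper bound is attained by a single rule for all $\varepsilon$ and $R$. On bounded logits, this rule leaks $O(\varepsilon)$ however many classes there are, whereas the argmax and the softmax can leak a constant amount. We also determine the dependence on the margin, up to logarithmic factors in the exponent.

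## 1 Introduction

Linear concept erasure edits a neural representation so that linear models can no longer predict a protected attribute from it (Ravfogel et al., 2020, 2022; Belrose et al., 2023). The edited representation is then passed to a downstream classifier, whose predictions are supposed to inherit the protection.

Ravfogel et al. (2023) examined this supposition. Under their accuracy-based definition of **guardedness**, they proved that a binary linear classifier over an $\varepsilon$-guarded representation has independence gap at most $4\varepsilon$. They also showed that a multiclass log-linear classifier can recover a concept that is guarded in the log-loss sense. They traced this failure to the last step of the classifier: the logits are still guarded, but the nonlinear map from logits to a label is not covered by the guarantee.

That last step is a design choice. We call it the **decoder**, and we ask how far the $4\varepsilon$ bound extends to $K$ classes when the decoder is chosen as well as possible. A decoder that ignores its input leaks nothing, so we require it to return the top class, with high probability, whenever that class wins by a margin.

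We answer the question up to constant factors.

- Every such decoder amplifies $\varepsilon$ by a factor of order $\min\{\sqrt K,\log(1/\varepsilon),R^2\}$ on some guarded representation with logits of norm at most $R$ (§3.2).
- One decoder never amplifies it by more (§3.3).
- For margin $\gamma$, the best constant in the upper bound is $\exp(\tilde\Theta(1/\gamma))$ (§4).

Earlier results bound the leakage of a given classifier or of a given smoothness class (§5). We know of no earlier lower bound that covers all accurate multiclass classifiers, and of no accurate multiclass classifier whose guarantee is independent of the number of classes and of the dimension.

## 2 Guardedness and Decoders

### 2.1 Preliminaries

We write $|x|$ for the Euclidean norm and $\Delta_K$ for the set of distributions on $\{1,\dots,K\}$. Logarithms are natural. For a finite measure $\mu$, signed or complex, $\|\mu\|$ is its total variation norm and $\hat\mu(\xi)=\int e^{i\xi^\top x}d\mu(x)$ is its Fourier transform. The **halfspace norm** of $\mu$ is

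$$\|\mu\|_{\mathcal H}=\sup_{w,\,u}\big|\mu\{x: w^\top x>u\}\big|.$$

Let $\mathcal F$ be the set of functions $f=\hat\sigma$, with $\sigma$ a finite complex measure, normed by $\|f\|_{\mathcal F}=\|\sigma\|$. This norm is submultiplicative, dominates $\sup|f|$, and does not increase under taking real parts. Characteristic functions of probability measures have norm 1.

Fix a smooth probability density $\kappa$ supported in $[1,2]$. The following standard facts connect the two norms. They are proved in App. A.1.

**Lemma 2.1.** *Let $\mu$ be a finite signed measure on $\mathbb R^D$ with $\mu(\mathbb R^D)=0$.*

*(a) If $|\mu|$ has a finite first moment, then for all $w$ and $u$,*
$$|\mu\{w^\top x>u\}|\le\frac1\pi\int_0^\infty|\hat\mu(tw)|\,\frac{dt}{t}.$$

*(b) There is a constant $C_0$, depending only on $\kappa$, such that for all $f\in\mathcal F$,*
$$\Big|\iint f(\lambda x)\,\kappa(\lambda)\,d\lambda\,d\mu(x)\Big|\le C_0\|f\|_{\mathcal F}\|\mu\|_{\mathcal H}.$$

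### 2.2 Guardedness

We use the setting of Ravfogel et al. (2023, §4). The protected attribute $\mathrm Z$ is uniform on $\{\bot,\top\}$. Let $P$ and $Q$ be the laws of the erased representation $h(\mathbf X)$ given $\mathrm Z=\top$ and $\mathrm Z=\bot$. A classifier that predicts $\top$ on a halfspace $H$ has accuracy $\frac12+\frac12(P(H)-Q(H))$. Their definitions therefore take the following form.

**Definition 2.2.** *The pair $(P,Q)$ is **$\varepsilon$-guarded** if $\|P-Q\|_{\mathcal H}<2\varepsilon$. A **classifier** is a Borel map $p:\mathbb R^D\to\Delta_K$, which on input $x$ draws a label $\hat{\mathrm Y}\sim p(x)$. Its **independence gap** is*
$$\mathrm{GAP}(p;P,Q)=\sum_{y=1}^K\Big|\int p_y\,d(P-Q)\Big|.$$

### 2.3 Faithful Decoders

A log-linear model first computes the logits $\Theta^\top h(\mathbf X)+\phi\in\mathbb R^K$. Affine maps pull halfspaces back to halfspaces, so the logits of an $\varepsilon$-guarded representation are $\varepsilon$-guarded. Conversely, every guarded pair on $\mathbb R^K$ arises in this way, with $h$ and $\Theta$ the identity and $\phi=0$. We may therefore work with the logits directly.

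**Definition 2.3 (Faithful Decoder).** *A **decoder** is a classifier $p:\mathbb R^K\to\Delta_K$. It is **$(\gamma,\eta)$-faithful** if $p_y(x)\ge1-\eta$ whenever*
$$|x|\le1\qquad\text{and}\qquad x_y\ge\gamma+\max\{0,\ \max_{j\ne y}x_j\}.$$

In words, a faithful decoder imitates the argmax on the clear cases in the unit ball, and it is unconstrained elsewhere. The $0$ in the maximum is a normalization: for logits that sum to zero, dropping it changes $\gamma$ by at most a factor of 2.

**Definition 2.4 (Leakage).** *For $0<\varepsilon\le\frac12$ and $1\le R\le\infty$, the **leakage** $\mathrm L_p(\varepsilon,R)$ is the supremum of $\mathrm{GAP}(p;P,Q)$ over $\varepsilon$-guarded pairs supported in $\{|x|\le R\}$.*

## 3 Theoretical Analysis

### 3.1 Problem Formulation

We seek the faithful decoder with the least leakage. The usual decoders are poor candidates, even on the unit ball. This follows from an example of Zaitsev (1994), as we show in App. A.2.

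**Proposition 3.1.** *Fix $\varepsilon>0$. The argmax has $\mathrm L(\varepsilon,1)\ge\frac12$ for every $K\ge3$. For all sufficiently large $K$, so does every $(\frac12,\frac13)$-faithful decoder of the form $\mathrm{softmax}(\beta x)$.*

Our main result identifies the optimum.

**Theorem 3.2.** *Let $0<\gamma\le\frac12$ and $0<\eta\le\frac13$. There is a constant $C=C(\gamma,\eta)$ such that the following hold for every $K\ge2$.*

*(i) Every $(\gamma,\eta)$-faithful decoder $p$ satisfies, for all $\varepsilon$ and $R$,*
$$\mathrm L_p(\varepsilon,R)\ge10^{-4}\,\varepsilon\min\{\sqrt K,\log(1/\varepsilon),R^2\}.$$

*(ii) Some $(\gamma,\eta)$-faithful decoder $p$ satisfies, for all $\varepsilon$ and $R$,*
$$\mathrm L_p(\varepsilon,R)\le C\,\varepsilon\min\{\sqrt K,\log(1/\varepsilon),R^2\}.$$

*For fixed $\eta$, one can take $\log C=O(\gamma^{-1}\log^{5/2}(1/\gamma))$.*

The mutual information between $\hat{\mathrm Y}$ and $\mathrm Z$ is at most $\mathrm{GAP}/2$ bits (Lin, 1991). Part (ii) thus also bounds what any adversary can learn from the prediction.

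### 3.2 A Lower Bound for Every Classifier

We prove more than part (i). The classifier below may act on the representation in any way. It only has to label $K$ small balls correctly.

**Theorem 3.3.** *Let $K\ge2$, let $a_1,\dots,a_K$ lie in the unit ball of $\mathbb R^D$, and let $0<r\le1$. Suppose that a classifier $p$ satisfies $p_y(x)\ge\frac23$ whenever $|x-a_y|\le r$. Then, for every $0<n\le\min\{\sqrt K,\log(1/\varepsilon)\}$, there is an $\varepsilon$-guarded pair with*
$$\mathrm{GAP}(p;P,Q)\ge\frac{\varepsilon n}{128\log(e/r)}.$$
*If the $a_y$ are pairwise orthogonal, the pair can be supported in the ball of radius $\max\{1,5\sqrt n\}$.*

The construction assigns each class at random to one of the two groups. A halfspace aligned with this assignment would detect it. We hide it by adding terms of higher degree in the random signs, in the form of a Riesz product (Salem and Zygmund, 1947). The gap is witnessed by a quantity that is *linear* in the signs, so on average the added terms do not affect it.

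*Proof.* Put $\Lambda=\log(e/r)\ge1$. If $n<64$, take $P=\varepsilon\delta_{a_1}+(1-\varepsilon)\delta_0$ and $Q=\varepsilon\delta_{a_2}+(1-\varepsilon)\delta_0$. This pair is $\varepsilon$-guarded and has gap at least $2\varepsilon/3$, which suffices. From now on $n\ge64$, and hence $K\ge4096$.

**Step 1: The signed measure.** Let
$$\nu_y=\tfrac12(\delta_{a_y}+\delta_{-a_y}),\qquad\nu=\frac1K\sum_y\nu_y,\qquad\Sigma=\frac1K\sum_ya_ya_y^\top.$$
Note that $\operatorname{tr}\Sigma\le1$. Let $G$ be the law of $g\sim\mathcal N(0,\frac{r^2}4\Sigma)$. For $s\in\{\pm1\}^K$, define
$$\rho_s=\operatorname{Im}\Big[\big(\delta_0+i\tfrac nKs_1\nu_1\big)*\dots*\big(\delta_0+i\tfrac nKs_K\nu_K\big)\Big],\qquad\mu_s=\rho_s*G*(\delta_0-\nu^{*7}).$$
The real measure $\mu_s$ has total mass zero, and $\|\mu_s\|\le2(1+n/K)^K\le2e^n$.

**Step 2: The classifier detects it.** For uniformly random $s$, expanding the product gives $\mathbb E[s_y\rho_s]=\frac nK\nu_y$. Therefore
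$$\mathbb E\int\sum_ys_yp_y\,d\mu_s=n(\alpha_0-\alpha_7),\qquad\text{where}\quad\alpha_J=\frac1K\sum_y\int p_y\,d(\nu_y*G*\nu^{*J}).$$
Since $\mathbb E|g|^2\le r^2/4$, we have $\Pr(|g|\le r)\ge\frac34$. Hence $\alpha_0\ge\frac12\cdot\frac34\cdot\frac23=\frac14$.

To bound $\alpha_7$, draw independent uniform labels $Y_0,\dots,Y_7$. Apply the classifier to $g+\sum_{k=0}^7\pm a_{Y_k}$, with independent fair signs. Then $\alpha_7=\Pr(\hat{\mathrm Y}=Y_0)$. The number of $k$ with $Y_k=\hat{\mathrm Y}$ is at most one plus the number of pairs of equal labels. By exchangeability,
$$\alpha_7\le\tfrac18(1+28/K)\le\tfrac3{16}.$$
We can thus fix $s$ such that
$$\int\sum_ys_yp_y\,d\mu_s\ge n/16.\tag{1}$$

**Step 3: Halfspaces do not detect it.** Each $\hat\nu_y$ is real and lies in $[-1,1]$. As $n^2\le K$,
$$|\hat\rho_s|\le(1+n^2/K^2)^{K/2}\le\sqrt e.$$
Fix $w$. If $w^\top\Sigma w=0$, then $w^\top x=0$ on the support of $\mu_s$, so every halfspace with normal $w$ has measure zero.

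Otherwise, rescale so that $w^\top\Sigma w=1$. Then $\hat G(tw)=e^{-r^2t^2/8}$ and $0\le1-\hat\nu(tw)\le t^2/2$. Consequently,
$$|\hat\mu_s(tw)|\le\sqrt e\;e^{-r^2t^2/8}\min\{2,\tfrac72t^2\}.$$
We apply Lemma 2.1(a) and split the integral at $1$ and $2/r$. This gives
$$\|\mu_s\|_{\mathcal H}\le\frac{\sqrt e}\pi\Big(\frac74+2\log\frac2r+\frac2{\sqrt e}\Big)\le3\Lambda.\tag{2}$$

**Step 4: Truncation.** Suppose that the $a_y$ are orthogonal. For a set $S$ of labels, let $\nu_S$ be the convolution of the $\nu_y$ with $y\in S$. Then
$$|\mu_s|\le\sum_S(n/K)^{|S|}\,\nu_S*G*(\delta_0+\nu^{*7}).$$
A point generated with $|S|\le4n$ and $|g|^2\le4n$ has norm at most $4\sqrt n+7\le5\sqrt n$. The other points carry little mass, for two reasons. First,
$$\sum_{|S|>4n}(n/K)^{|S|}\le e^{-4n}(1+en/K)^K\le e^{-n}.$$
Second, the covariance of $g$ has eigenvalues $\lambda_i$ that sum to at most $\frac14$. Hence $\mathbb Ee^{|g|^2}=\prod_i(1-2\lambda_i)^{-1/2}\le\sqrt2$, and $\Pr(|g|^2>4n)\le\sqrt2e^{-4n}$.

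The mass of $|\mu_s|$ outside the ball of radius $5\sqrt n$ is therefore at most $2(e^{-n}+\sqrt2e^{-3n})\le1$. Let $\mu$ be obtained from $\mu_s$ by moving that part to the origin. If the $a_y$ are not orthogonal, let $\mu=\mu_s$. In both cases, (1) and (2) give
$$\mu(\mathbb R^D)=0,\qquad\|\mu\|\le2e^n,\qquad\|\mu\|_{\mathcal H}\le4\Lambda,\qquad\int\sum_ys_yp_y\,d\mu\ge\frac n{16}-2\ge\frac n{32}.$$

**Step 5: The two groups.** Put $\theta=\varepsilon/(4\Lambda)$. The positive and negative parts of $\theta\mu$ have the same mass, which is at most $\theta e^n\le1$. Complete them to probability measures $P$ and $Q$ by adding the same atom at the origin. Then $P-Q=\theta\mu$, so the pair is $\varepsilon$-guarded and has gap at least $\theta n/32$. ∎

*Proof of Theorem 3.2(i).* A faithful decoder satisfies the hypothesis of Theorem 3.3 with $a_y=\frac34e_y$ and $r=\frac18$. Take $n=\min\{\sqrt K,\log(1/\varepsilon),R^2/25\}$ and note that $128\log(8e)<400$. ∎

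When $n\ge64$, both laws constructed above are symmetric about the origin. Their means agree, so they are also perfectly guarded in the log-loss sense (Belrose et al., 2023).

### 3.3 An Optimal Decoder

The decoder we construct has three features. Only logits above a threshold can win, the output fades to a uniform guess far from the origin, and the logits are multiplied by a random factor $\lambda\sim\kappa$. By Lemma 2.1(b), the last feature reduces the problem to bounding norms in $\mathcal F$.

For $0<\delta\le1$, define
$$\chi(a)=(1+\delta|a|)e^{-\delta|a|},\qquad W(x)=\prod_{j=1}^K\chi(x_j),\qquad A(x)=\#\{j:|x_j|\ge\gamma/3\}.$$
Here $\chi$ is the characteristic function of the density $q(w)=\frac{2\delta^3}{\pi(\delta^2+w^2)^2}$, so $\|W\|_{\mathcal F}=1$. For $t\ge0$, the function $t-\log(1+t)$ is increasing and at most $t^2/2$. On $[0,1]$ it is at least $t^2/4$. Hence
$$e^{-\delta^2|x|^2/2}\le W(x)\le e^{-\delta^2\gamma^2A(x)/36},\qquad\text{and so}\qquad W(x)A(x)\le\frac{14}{\delta^2\gamma^2}.\tag{3}$$

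A **bump** is a smooth function $v:\mathbb R\to[0,1]$ supported in $[\gamma/3,4]$, whose first four derivatives are bounded by a fixed absolute constant times $\gamma^{-4}$. All three terms of the rate come from the next lemma.

**Lemma 3.4.** *There is $C_1=O(\delta^{-3}\gamma^{-4})$ with the following property. Let $v$ be a bump, let $s\in\{\pm1\}^K$, and put $F(x)=W(x)\sum_js_jv(x_j)$. Then:*

*(a) $\|F\|_{\mathcal F}\le C_1\sqrt K$.*

*(b) For every integer $m\ge1$, there is a real $F_m\in\mathcal F$ with $\|F_m\|_{\mathcal F}\le C_1m$ and $\sup|F-F_m|\le C_1m2^{-m}$. Moreover, $F_m(x)=F(x)$ whenever $A(x)\le m$.*

*Proof.* For a constant $c>0$, let
$$\varphi_1(a)=c\,\chi(a)\big(v(a)+v(-a)\big),\qquad\varphi_2(a)=ic\,\chi(a)\big(v(a)-v(-a)\big).$$
Let $\varphi$ be either function. It is smooth, it is supported in $\gamma/3\le|a|\le4$, and $\varphi(-a)=\overline{\varphi(a)}$. So it is the Fourier transform of a real function. Four integrations by parts bound that function by $O(c\gamma^{-4})(1+w^2)^{-2}$.

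Since $q(w)\ge\frac2\pi\delta^3(1+w^2)^{-2}$, we can choose $c=\Theta(\delta^3\gamma^4)$ so that $\varphi=\widehat{qb}$ with $b$ real and $|b|\le1$. Also $\int qb=\varphi(0)=0$. For $\tau\in[-1,1]$, it follows that $\chi+\tau\varphi$ is the characteristic function of the density $q(1+\tau b)$. In particular, $\chi+|\varphi|=\chi+\varphi_1\le1$.

Now consider
$$G_\tau(x)=\prod_j\big(\chi(x_j)+\tau s_j\varphi(x_j)\big)=\sum_kc_k(x)\tau^k.$$
It has three properties:

- $\|G_\tau\|_{\mathcal F}=1$ for $\tau\in[-1,1]$;
- $\sum_k|c_k(x)|\le1$;
- $c_k(x)=0$ for $k>A(x)$.

Because $\varphi_1-i\varphi_2=2c\chi v$, we have $F=(c_1^{(1)}-ic_1^{(2)})/(2c)$, where the superscript records the choice of $\varphi$. It therefore suffices to study the coefficient $c_1$.

For (a), note that $c_1$ is the Fourier transform of $\big(\sum_js_jb(w_j)\big)\prod_jq(w_j)$. Under the product density, the $b(w_j)$ are independent, centered and bounded by 1. By Cauchy–Schwarz, $\|c_1\|_{\mathcal F}\le\sqrt K$.

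For (b), Bernstein's inequality gives $|f'(0)|\le2m\sup_{[-1/2,1/2]}|f|$ for polynomials $f$ of degree at most $m$. By the Hahn–Banach theorem, there is a signed measure $\sigma$ on $[-\frac12,\frac12]$ with $\|\sigma\|\le2m$ and $\int f\,d\sigma=f'(0)$ for all such $f$. The function $\int G_\tau\,d\sigma(\tau)$ has norm at most $2m$, and
$$\Big|\int G_\tau(x)\,d\sigma(\tau)-c_1(x)\Big|\le2m\sum_{k>m}|c_k(x)|2^{-k}\le m2^{-m}.$$
The sum vanishes when $A(x)\le m$. Combining the two choices of $\varphi$ and taking the real part proves the lemma with $C_1=2/c$. ∎

*Proof of Theorem 3.2(ii).* Implicit constants in this proof may depend on $\eta$.

**Step 1: Parameters.** Let $M$ be the least positive integer for which the numbers
$$\delta^2=\frac\eta{40(M+1)},\qquad B=\frac{15}{\delta^2\gamma^2}$$
satisfy $2^{-M}B\le\eta/2$. Put $d=\lceil2\sqrt B\rceil$. Then $M=O(\log(1/\gamma))$ and $d=O(\gamma^{-1}\log^{1/2}(1/\gamma))$.

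With $T_d$ the Chebyshev polynomial, define the polynomial
$$f(z)=\frac{1-T_d(1-2z)}{2d^2z},\qquad\text{so that}\qquad f(\sin^2\omega)=\frac{\sin^2d\omega}{d^2\sin^2\omega}.$$
We have $f(0)=1$, and $0\le f(z)\le\min\{1,1/(d^2z)\}$ on $[0,1]$. Markov's inequality for polynomials gives $|f'|\le2d^2\le18B$ on that interval. Thus
$$f(t/B)\ge1-18t\quad(0\le t\le B),\qquad f(t/B)\le\tfrac12\quad(\tfrac12\le t\le B).\tag{4}$$
The absolute values of the coefficients of $f$ sum to at most $T_d(3)\le6^d$.

**Step 2: Levels.** Fix a smooth nondecreasing function $\vartheta$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Put $\vartheta_k(a)=\vartheta(3a/\gamma-k)$. For $1\le k\le\lceil6/\gamma\rceil$, define the bumps
$$u_k=\vartheta_{k+1}-\vartheta_{k+2},\qquad v_k(a)=\vartheta_k(a)\,\vartheta(4-a).$$
The sum $\sum_ku_k$ telescopes. It is at most 1 everywhere and equals 1 on $[\gamma,2]$. If $u_k(a)>0$, then $(k+1)\gamma/3<a<(k+3)\gamma/3<3$, and therefore
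$$v_k=1\ \text{ on }[a,3],\qquad v_k=0\ \text{ on }(-\infty,a-\gamma].\tag{5}$$

Let $N_k(x)=\sum_jv_k(x_j)$, a soft count of the logits above level $k$. By Lemma 3.4(b), we can approximate $WN_k$ uniformly within $\delta^2/2$. Subtracting $W$ and adding $\delta^2/2$ yields a real $t_k\in\mathcal F$ with
$$W(N_k-1)\le t_k\le W(N_k-1)+\delta^2,\qquad\|t_k\|_{\mathcal F}\le\gamma^{-O(1)}.\tag{6}$$

**Step 3: The decoder.** Define
$$\Phi_k=\big(W\cdot f(t_k/B)\big)^M,\qquad g_y(x)=\sum_k\Phi_k(x)\,W(x)\,u_k(x_y),$$
$$\tilde p_y(x)=\Big(1-\frac\eta2\Big)\int g_y(\lambda x)\,\kappa(\lambda)\,d\lambda,\qquad p_y=\tilde p_y+\frac1K\Big(1-\sum_j\tilde p_j\Big).$$
In words, $u_k$ locates the level of $x_y$, and $\Phi_k$ checks that no other logit reaches that level.

We verify that $p(x)\in\Delta_K$. If $u_k(x_y)>0$, then $N_k(x)\ge1$ by (5), so $0\le t_k(x)\le B$ by (3) and (6). Hence $0\le g_y\le1$.

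Among the labels with $g_y(x)>0$, if there are any, let $y^*$ have the largest logit. Let $y$ be another such label, and suppose that $u_k(x_y)>0$. By (5), $N_k(x)\ge2$, so $t_k(x)\ge W(x)$. Thus $W(x)\le\frac12$ or $t_k(x)\ge\frac12$. In either case $\Phi_k(x)\le2^{-M}$, by (4). It follows that
$$\sum_{y\ne y^*}g_y(x)\le2^{-M}W(x)A(x)\le2^{-M}B\le\eta/2.$$
Therefore $\sum_y\tilde p_y\le(1-\frac\eta2)(1+\frac\eta2)\le1$, as required.

**Step 4: Faithfulness.** Let $x$ and $y$ be as in Definition 2.3, and put $z=\lambda x$ with $\lambda\in[1,2]$. Then $z_y\in[\gamma,2]$, so $\sum_ku_k(z_y)=1$. For every $k$ with $u_k(z_y)>0$, (5) gives $N_k(z)=1$, and hence $0\le t_k(z)\le\delta^2$. Also $W(z)\ge1-2\delta^2$, by (3). Using (4),
$$g_y(z)\ge1-2(M+1)\delta^2-18M\delta^2\ge1-\eta/2.$$
Hence $p_y(x)\ge(1-\eta/2)^2\ge1-\eta$.

**Step 5: Leakage.** By submultiplicativity, $\|\Phi_k\|_{\mathcal F}\le(6\max\{1,\|t_k\|_{\mathcal F}\})^{dM}$. So $C_1\sum_k\|\Phi_k\|_{\mathcal F}$ is bounded by a constant
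$$C_2=\exp\big(O(\gamma^{-1}\log^{5/2}(1/\gamma))\big)$$
that does not depend on $K$. For any signs $s$,
$$\sum_ys_yg_y(x)=\sum_k\Phi_k(x)\cdot W(x)\sum_ys_yu_k(x_y).$$
We apply Lemma 3.4 to each $u_k$. It follows that $\sum_ys_yg_y$ satisfies both conclusions of that lemma, with $C_2$ in place of $C_1$.

Let $(P,Q)$ be $\varepsilon$-guarded and supported in $\{|x|\le R\}$. Put $\mu=P-Q$, and let $s_y$ be the sign of $\int\tilde p_y\,d\mu$. By the definition of $p$,
$$\mathrm{GAP}(p;P,Q)\le2\sum_y\Big|\int\tilde p_y\,d\mu\Big|\le2\Big|\iint\sum_ys_yg_y(\lambda x)\,\kappa(\lambda)\,d\lambda\,d\mu(x)\Big|.$$
We bound the right side in three ways, each time using Lemma 2.1(b).

- **Bound 1.** Conclusion (a) gives $4C_0C_2\varepsilon\sqrt K$.
- **Bound 2.** Conclusion (b) and $\|\mu\|\le2$ give $4C_2m(C_0\varepsilon+2^{-m})$. Take $m=\lceil\log_2(1/\varepsilon)\rceil\le3\log(1/\varepsilon)$.
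- **Bound 3.** If $R<\infty$, take $m=\lceil36R^2/\gamma^2\rceil$. Then $A(\lambda x)\le m$ throughout the domain of integration. The approximation in (b) is exact there, which gives $4C_0C_2\varepsilon m$.

The decoder depends on neither $\varepsilon$ nor $R$. Taking the least of the three bounds completes the proof. ∎

## 4 The Role of the Margin

The constant in Theorem 3.2(ii) is exponential in $1/\gamma$. We now show that no decoder avoids this. The proof lifts a lower bound for polynomial approximation, in the manner of Nisan and Szegedy (1994) and Sherstov (2011).

**Theorem 4.1.** *There are absolute constants $c,\gamma_0>0$ such that, for $\gamma\le\gamma_0$ and $K\ge\gamma^{-2}$, every $(\gamma,\frac15)$-faithful decoder has $\mathrm L_p(e^{-c/\gamma},1)\ge\frac1{25}$.*

*Proof.* Let $N=\lfloor(\gamma^{-2}-4)/25\rfloor$, $\tau_0=\frac1{100}$ and $d=\lfloor\sqrt N/100\rfloor$. We take $\gamma$ small enough that $2/N\le\tau_0$. For $\tau\in[0,\tau_0]$, let $P_\tau$ be the law of the vector with
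$$x_1=2\gamma,\qquad x_j=\gamma(U_j+4J_j)\quad(2\le j\le N+1),$$
and all other coordinates zero. Here $U_j$ is uniform on $[-1,1]$, and $J_j$ equals each of $\pm1$ with probability $\tau/2$ and is zero otherwise. All these variables are independent. Note that $|x|\le1$.

Put $\alpha(\tau)=\int p_1\,dP_\tau$. Faithfulness gives $\alpha(0)\ge0.8$. When $\tau=2/N$, exactly one $J_j$ equals $+1$ with probability $(1-1/N)^{N-1}\ge1/e$. In that event, label $j$ wins with margin $\gamma$. Hence $\alpha(2/N)\le1-0.8/e<0.71$.

Suppose that a polynomial of degree at most $d$ were within $0.02$ of $\alpha$ on $[0,\tau_0]$. Its derivative would have absolute value at least $0.025N$ somewhere. But Markov's inequality bounds the derivative by $1.02\cdot2d^2/\tau_0\le0.0204N$, so there is no such polynomial. By duality, there is a signed measure $\sigma$ on $[0,\tau_0]$ with $\|\sigma\|=1$ that annihilates polynomials of degree at most $d$ and has $\int\alpha\,d\sigma\ge0.02$.

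Let $\mu=\int P_\tau\,d\sigma(\tau)$. It has total mass zero and $\|\mu\|\le1$, so $\mu=P-Q$ for two probability measures on the unit ball. Their gap is at least $2\int p_1\,d\mu\ge0.04$.

It remains to bound $\|\mu\|_{\mathcal H}$. Constant coordinates only shift the threshold of a halfspace, so we discard them. Writing $\operatorname{sinc}t=(\sin t)/t$, we have
$$\hat P_\tau(\xi)=\prod_{j=2}^{N+1}\operatorname{sinc}(\gamma\xi_j)\big(1-\tau(1-\cos4\gamma\xi_j)\big)=\sum_kc_k(\xi)\tau^k.$$
Let $m(t)=|\operatorname{sinc}t|\,(1+2\tau_0(1-\cos4t))$. Always $m(t)\le2/|t|$, and for $|t|\le2$ we have $m(t)\le e^{-t^2/6}e^{16\tau_0t^2}\le1$. Moreover, $\sum_k|c_k(\xi)|(2\tau_0)^k\le\prod_jm(\gamma\xi_j)$. Since $\sigma$ annihilates the terms with $k\le d$,
$$|\hat\mu(\xi)|\le\sum_{k>d}|c_k(\xi)|\tau_0^k\le2^{-d}\prod_jm(\gamma\xi_j).$$

Normalize $w\ne0$ so that $\gamma\max_j|w_j|=1$. Then $|w^\top x|\le5N$ on the support of $\mu$, and for $t>0$,
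$$|\hat\mu(tw)|\le\min\{5Nt,\ 2^{-d},\ 2^{1-d}/t\}.$$
Lemma 2.1(a) gives $\|\mu\|_{\mathcal H}\le2^{-d}(3+\log(5N2^d))$. As $d=\Theta(1/\gamma)$, this is below $e^{-c/\gamma}$ for suitable $c$ and $\gamma_0$. ∎

For fixed $\eta\le\frac15$, the best constant in Theorem 3.2(ii) therefore satisfies
$$\Omega(1/\gamma)\le\log C\le O\big(\gamma^{-1}\log^{5/2}(1/\gamma)\big).$$

## 5 Related Work

Our problem and our measure of leakage come from Ravfogel et al. (2023). Belrose et al. (2023) showed that guardedness under convex losses is equivalent to equality of the class means, and to parity of the mean of every affine score. This does not control the distribution of a decoded label.

The closest positive results are those of Kim et al. (2022). On a bounded representation space, they bound the parity gap of a scalar predictor by the advantage $\varepsilon$ of sigmoid probes. They obtain $O(\varepsilon^{1/3})$ for a Barron-type class and $O(\varepsilon)$ for a class of analytic functions. Their constants depend on the class, and applying their bounds one label at a time costs a factor of $K$. Theorem 3.2 controls all labels together and has a matching lower bound. The passage from Fourier representations to halfspaces in Lemma 2.1(b) follows Barron (1993).

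Equality on all halfspaces implies equality of laws (Cramér and Wold, 1936), and quantitative versions are known for transport distances (Bobkov and Götze, 2024). Zaitsev (1994) showed that stability fails for quadrants. His example rules out the argmax, while Theorem 3.3 applies to all accurate classifiers.

Sparse alternatives to the softmax include that of Martins and Astudillo (2016). Epasto et al. (2020) also optimize over all decoders, but their objective is a Lipschitz constant with respect to the logits. Our objective compares two distributions of logits, which need not admit a close coupling.

Riesz products with imaginary coefficients go back to Salem and Zygmund (1947), and Blei (2014) uses them to prove Grothendieck's inequality. Esfandiari and Hajiaghayi (2026) study an approximate Fourier norm of compositions of halfspaces on the Boolean cube. Their $\exp(\Omega(\sqrt k))$ bound for intersections of $k$ halfspaces rests on the same mechanism as Theorem 4.1.

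## 6 Conclusion

We have determined how far the binary guarantee of log-linear guardedness extends to $K$ classes. On bounded logits it extends with a constant independent of $K$, provided that the decoder is replaced. On unrestricted logits, every faithful decoder loses a factor of order $\min\{\sqrt K,\log(1/\varepsilon)\}$, and one loses no more. In both settings, the guarantee deteriorates exponentially as the decoder is asked to resolve smaller margins.

## Limitations

Our bounds are worst-case statements, and we report no experiments. The constants in the upper bound are too large for direct practical use. That bound also assumes accuracy-based guardedness, which equalizing the class means does not provide. The decoder is randomized, and the guarantee concerns one sampled label per input. It does not cover repeated samples or release of the probability vector. Finally, we treat only a balanced binary attribute.

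## Ethical Considerations

Our decoder may assign an arbitrary label when the margin is small or the logits are large. This can be unacceptable in consequential decisions, even when the independence gap is small. Demographic parity is also only one of several fairness criteria.

## A Appendix

### A.1 Halfspaces and Fourier Transforms

*Proof of Lemma 2.1.* Write $S_w(u)=\mu\{w^\top x>u\}$.

(a) Since $\mu$ has total mass zero and $|\mu|$ has a finite first moment, $S_w$ is integrable. Integration by parts shows that its Fourier transform is $\hat\mu(tw)/(it)$. If the integral in the statement is finite, Fourier inversion and the identity $|\hat\mu(-tw)|=|\hat\mu(tw)|$ give the bound for almost every $u$. Right-continuity of $S_w$ extends it to every $u$.

(b) The function $\psi(u)=\int e^{i\lambda u}\kappa(\lambda)\,d\lambda$ is a Schwartz function. Put $C_0=\int|\psi'|$. For every $w$,
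$$\Big|\int\psi(w^\top x)\,d\mu(x)\Big|=\Big|\int\psi'(u)S_w(u)\,du\Big|\le C_0\|\mu\|_{\mathcal H}.$$
If $f=\hat\sigma$, then $\int f(\lambda x)\kappa(\lambda)\,d\lambda=\int\psi(w^\top x)\,d\sigma(w)$. The claim follows from Fubini's theorem. ∎

### A.2 The Argmax and the Softmax

We use the following result of Zaitsev (1994). For every $\varepsilon'>0$, there are two laws on $\mathbb R^2$ whose projections in every direction are within $\varepsilon'$ in variation, while the uniform distance between their distribution functions is $\frac12$.

*Proof of Proposition 3.1.* Take such a pair with $\varepsilon'=\varepsilon$, and a quadrant whose two probabilities differ by more than $0.45$. Move its corner slightly so that both boundary lines are null. Condition both laws on a large disc, which changes all probabilities by an arbitrarily small amount. After translating and rescaling, we have an $\varepsilon$-guarded pair supported in $\{|\xi|\le0.01\}$. The axes are null, and the two probabilities of $\{\xi_1<0,\xi_2<0\}$ differ by more than $0.4$.

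Now map $\xi$ to the logits
$$(0.55+\xi_1,\ 0.55+\xi_2,\ 0.55,\ 0,\dots,0).$$
These are $\varepsilon$-guarded and lie in the unit ball. Almost surely, the argmax is 3 exactly on the quadrant, so its gap exceeds $0.8$.

If $\mathrm{softmax}(\beta x)$ is $(\frac12,\frac13)$-faithful, then evaluating it at $x=e_1/2$ gives $e^{\beta/2}\ge2(K-1)\ge K$. On the logits above, it assigns label 3 the probability
$$\big(1+e^{\beta\xi_1}+e^{\beta\xi_2}+(K-3)e^{-0.55\beta}\big)^{-1}.$$
The last term is at most $e^{-0.05\beta}$, and $\beta\ge2\log K$. As $K\to\infty$, this probability converges almost surely to the indicator of the quadrant, uniformly over the admissible $\beta$. By dominated convergence, the gap exceeds $\frac12$ for all large $K$. ∎
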